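# Nonconvex Penalties with Ridge Regression Select Correlated Variables along a Devil's Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract** A ridge term is added to the SCAD or the MCP in order to keep correlated predictors together. We ask which variables the global minimizer keeps when it does not keep them all. For autoregressive correlation and a long block of slowly varying coefficients, we give the asymptotic answer over an explicit range of tuning parameters, allowing $p_n\gg n$. The selected variables form a Sturmian sequence, that is, they are spread as evenly as the integers permit. Their proportion is a complete devil's staircase: it is continuous in the penalty level, stays at each rational value on an interval, and is irrational only on a set of Hausdorff dimension zero. The penalty level at which the proportion falls below one has a closed form. Arbitrarily close penalty levels can select, from the same data, models that overlap only as much as independent random subsets.

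**Keywords** devil's staircase; global minimizer; nonconvex penalties; ridge regression; Sturmian sequence; variable selection.

**MR(2010) Subject Classification** 62J07; 62F12; 37B10

## 1. Introduction

Predictors measured along a chromosome, a spectrum or a time axis are usually strongly correlated with their neighbors, and the relevant ones tend to come in blocks. The elastic net [1] uses a ridge term to keep such a block together. Replacing its $L_1$ part by the smoothly clipped absolute deviation penalty (SCAD) [2] or the minimax concave penalty (MCP) [3] gives the estimator that Wang and Wang [4] call NPR. Their simulations use the correlation $r^{|i-j|}$ and fifteen consecutive equal coefficients. In their hardest setting, the MCP and the SCAD without the ridge term lose 7.68 and 7.39 of the fifteen variables on average. This suggests a question. When the criterion prefers a part of a correlated block to the whole, how large is that part, which variables are in it, and what does the ridge term change?

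Existing theory concentrates on the case in which nothing is lost. Wang and Wang [4] and Huang et al. [5] compared the estimator with the oracle ridge estimator. Kim and Kwon [6], Zhang and Zhang [7] and Loh and Wainwright [8] identified global minimizers of nonconvex criteria under conditions that make them oracle estimators. Beyond such conditions there are error and sparsity bounds [7] and small examples of failure [9]. We know of no description of the selected set for a long block with decaying correlations.

The closest mathematical work lies elsewhere. Hubbard [10] and Pokrovsky and Uimin [11] showed that lattice particles with a convex repulsive pair interaction arrange themselves as evenly as possible. The resulting devil's staircase is due to Bak and Bruinsma [12] and Aubry [13]; see also [14]. The same arrangements were found by Lemberger [15] in the Falicov–Kimball model at large coupling, by Hajek [16] for multimodular costs, and by Dance and Silander [17] for costs depending on the variance of a scalar Kalman filter. These results do not cover our problem. Since the coefficients are refitted on every subset, our interaction is not pairwise, and it has no small parameter. Without the ridge term it reduces to a sum over consecutive gaps, familiar from optimal design for the Ornstein–Uhlenbeck process [18].

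In this paper we solve the underlying subset problem for every $0<r<1$ and every positive ridge parameter, and deduce the limit of the NPR estimator. The main step is to cut the line at the minima of the fitted covariance function. We show that an optimal subset has such a minimum in every gap, and that the criterion becomes supermodular once the cut points are treated as additional variables. The cutting inequality is classical Neumann bracketing, and the uncrossing argument that follows it is adapted from Aubry and Le Daeron [19].

Section 2 contains the results and their proofs, with the main result in Theorem 2.7. Section 3 evaluates them for the correlation and signal size used in [4]. Section 4 describes what remains open.

## 2. Theoretical properties

Let $\boldsymbol Y=\mathbf X\beta_0+\boldsymbol\varepsilon$, where $\mathbf X$ is $n\times p_n$. The NPR estimator $\hat\beta$ is any global minimizer of

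$$Q_n(\beta)=\frac1{2n}\|\boldsymbol Y-\mathbf X\beta\|^2+\sum_{j=1}^{p_n}p_{\lambda_1}(|\beta_j|)+\frac{\lambda_2}2\|\beta\|^2. \tag{2.1}$$

Fix $0<r<1$ and $\lambda_2>0$, and put

$$\Sigma=(r^{|i-j|}),\qquad \theta=-\log r,\qquad \nu=\frac{1-r}{1+r}=\tanh\frac\theta2,\qquad \kappa=\frac r{1-r^2}.$$

A *pattern* is an element $z$ of $\Omega=\{0,1\}^{\mathbb Z}$, identified with the set $\{j:z_j=1\}$. The space $\Omega$ has the product topology and the shift $(\sigma z)_j=z_{j+1}$. The *Sturmian patterns* of density $\rho\in[0,1]$ are

$$z_j^{\rho,\xi}=\lfloor (j+1)\rho+\xi\rfloor-\lfloor j\rho+\xi\rfloor .$$

Let $\mu_\rho$ be the law of $z^{\rho,\xi}$ when $\xi$ is uniform on $[0,1)$. For rational $\rho$ it is the uniform law on the shifts of one periodic pattern. For example, the densities $1/2$, $2/3$ and $3/5$ have the periods $01$, $011$ and $01011$.

For a finite set $S\subset\mathbb Z$, define $M(S)=\mathbf 1^T(\Sigma_{SS}+\lambda_2\mathbf I)^{-1}\mathbf 1$. For every real $h$,

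$$\min_{\beta\in\mathbb R^S}\Big\{\tfrac12\beta^T(\Sigma_{SS}+\lambda_2\mathbf I)\beta-h\mathbf 1^T\beta\Big\}=-\tfrac12h^2M(S). \tag{2.2}$$

Deep inside a block of coefficients equal to $b$, each predictor has covariance nearly $h=b/\nu$ with the response. Thus $M(S)$ measures the ridge fit obtained from $S$. Subsections 2.1 and 2.2 study $M$, and subsection 2.3 returns to (2.1).

### 2.1. The staircase

For a bounded sequence $u$ and $x\in\mathbb R$, let $(Ku)(x)=\sum_j r^{|x-j|}u_j$. Direct calculation shows that $f=Ku$ satisfies

$$f''=\theta^2f\ \text{ off }\mathbb Z,\qquad f'(j+)-f'(j-)=-2\theta u_j, \tag{2.3}$$

$$u_j=\nu f(j)+\kappa\,[2f(j)-f(j-1)-f(j+1)]. \tag{2.4}$$

Formula (2.4) is the two-sided inverse of $K$ on bounded sequences.

**Lemma 2.1** *For each pattern $z$ there is a unique bounded sequence $w=w(z)$ such that $v=Kw$ satisfies $\lambda_2w_j=z_j(1-v(j))$ for all $j$. With $v_*=1/(1+\lambda_2\nu)$,*

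$$0\le v(j)\le v_*\ \text{ for all } j,\qquad \nu v_*\le w_j\le1/\lambda_2\ \text{ if } z_j=1. \tag{2.5}$$

*If $z$ and $z'$ agree on $[-\ell,\ell]$, then $|w_0(z)-w_0(z')|\le\omega^\ell/\lambda_2$, where $\omega=2r/(1+r^2)<1$.*

**Proof** By (2.4), the equations are equivalent to

$$v(j)=\frac{z_j/\lambda_2+\kappa\,[v(j-1)+v(j+1)]}{z_j/\lambda_2+\nu+2\kappa}.$$

The right side is a contraction in the supremum norm with constant $2\kappa/(\nu+2\kappa)=\omega$, and it preserves $[0,v_*]^{\mathbb Z}$. This gives existence, uniqueness and (2.5). For the last claim, subtract the equations for $z$ and $z'$ and iterate $\ell$ times from the origin. □

For finite $S$, the minimizer in (2.2) is $hw(S)$, and $M(S)=\sum_jw_j(S)$. The fit per site of a Sturmian pattern is

$$F(\rho)=\int w_0\,d\mu_\rho .$$

**Lemma 2.2** *Let $\rho=N/L\in(0,1)$ be in lowest terms. There is $\epsilon_\rho>0$ such that, for all fractions $\rho_\pm=N_\pm/L_\pm\in[0,1]$ with $N_\pm L-NL_\pm=\pm1$,*

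$$L_+[F(\rho)-F(\rho_+)]+L_-[F(\rho)-F(\rho_-)]\ge\epsilon_\rho .$$

**Proof** For a pattern $z$ and an interval $I=[x,y]$, define the convex functional

$$\mathcal E_I(f)=\frac1{2\theta}\int_I(f'^2+\theta^2f^2)+\frac1{\lambda_2}{\sum_{j\in I}}'z_j(1-f(j))^2,$$

where the prime gives weight $1/2$ to integer endpoints. Write $\dot v(x)=[v'(x+)+v'(x-)]/2$. Integration by parts with (2.3) gives

$$\mathcal E_I(v)={\sum_{j\in I}}'w_j+\frac1{2\theta}\big[\dot v\,v\big]_x^y,\qquad \frac d{d\epsilon}\mathcal E_I(v+\epsilon f)\Big|_{\epsilon=0}=\frac1\theta\big[\dot v f\big]_x^y. \tag{2.6}$$

If $y-x$ is a period of $z$, then $\mathcal E_I(v)=\sum'_{j\in I}w_j$. If $z$ is also symmetric about $x$ and $y$, then $\dot v$ vanishes there and $v$ minimizes $\mathcal E_I$.

Put $o=(L-1)/2$, $I_+=[o,o+L_+]$, $I_-=[o-L_-,o]$ and $z=z^{\rho,0}$. Define $z_j^\pm=\lfloor y_\pm(j+1)\rfloor-\lfloor y_\pm(j)\rfloor$, where

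$$y_\pm(i)=\frac{N_\pm i\mp1/2}{L_\pm}=\rho i\pm\frac{i-L/2}{LL_\pm}.$$

The pattern $z^\pm$ is Sturmian with density $\rho_\pm$ and period $L_\pm$. Since $y_\pm(i)$ is never an integer and $y_\pm(L-i)=N-y_\pm(i)$, it is symmetric about $o$, and hence about both endpoints of $I_\pm$.

We claim that $z^\pm=z$ on $I_\pm$. For integers $i\in[o,o+L_++1]$ other than the first and last, $y_+(i)-\rho i\in[0,1/L)$. At the first, this difference lies in $(-1/L,0]$, and $\rho i\notin\mathbb Z$ because $0<i<L$. At the last, it lies in $[1/L,2/L)$, and
$$\rho i+1/L=\rho(i-L_+)+N_+\notin\mathbb Z$$
because $0<i-L_+<L$. Hence $\lfloor y_+(i)\rfloor=\lfloor\rho i\rfloor$ for all these $i$. For $y_-$ on $[o-L_-,o+1]$, interchange first and last and use $\rho i+1/L=\rho(i+L_-)-N_-$.

Now $L$ divides $L_++L_-$. With $v$ and $\mathcal E$ belonging to $z$, we therefore have

$$(L_++L_-)F(\rho)=\mathcal E_{I_+}(v)+\mathcal E_{I_-}(v),\qquad L_\pm F(\rho_\pm)=\min\mathcal E_{I_\pm}.$$

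For $f(x)=(1+o-x)_+$,
$$\mathcal E_{I_+}(v+\epsilon f)-\mathcal E_{I_+}(v)=-\epsilon\dot v(o)/\theta+C\epsilon^2,$$
where $C$ does not depend on $L_\pm$. It remains to prove $\dot v(o)\ne0$.

We have $z_0=0$, $z_{L-1}=1$, and $z_j=z_{L-1-j}$ for $0<j<L-1$. Suppose $\dot v(o)=0$. Then $v(o+x)$ and $v(o-x)$ have the same value and right derivative at $x=0$. They also obey the same differential equation and jump rules for $0<x<o$, so they coincide there. Thus $v(L-1)=v(0)$ and $v'((L-1)-)=-v'(0+)$. Since $v(L)=v(0)$, the function $v$ is symmetric on $[L-1,L]$, which gives $v'((L-1)+)=-v'(L-)=-v'(0-)$. The jumps of $v'$ at $0$ and $L-1$ are therefore equal. Hence $w_{L-1}=w_0=0$, contrary to (2.5). □

**Theorem 2.3** *The function $F$ is continuous and strictly concave. The function*

$$\varrho(\tau)=\arg\max_{0\le\rho\le1}\{F(\rho)-\tau\rho\}$$

*is continuous and nonincreasing, and has the following properties.*

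(i) *It takes each rational value in $(0,1)$ on an interval of positive length.*

(ii) *The set $\{\tau:\varrho(\tau)\notin\mathbb Q\}$ has Hausdorff dimension zero.*

(iii) *$\varrho(\tau)=0$ if and only if $\tau\ge1/(1+\lambda_2)$, and $\varrho(\tau)=1$ if and only if*

$$\tau\le\frac{\nu^2}{(1+\lambda_2\nu)^2}\cdot\frac{\lambda_2\Lambda}{\Lambda-1},\qquad \Lambda=\sqrt{(1+\lambda_2\nu)(1+\lambda_2/\nu)}. \tag{2.7}$$

**Proof** The word $(z_j^{\rho,\xi})_{|j|\le\ell}$ is constant on each arc into which the points $-j\rho$, $-\ell\le j\le\ell+1$, divide the circle of $\xi$. While $\rho$ moves between consecutive fractions with denominators at most $2\ell+1$, these points do not meet. The word on each arc is then unchanged, and the arc length is affine with slope at most $2\ell+1$ in absolute value. So the $\mu_\rho$-expectation of any function $G$ of this word is affine between those fractions, with absolute slope at most $(2\ell+2)^2\sup|G|$. It is continuous on $[0,1]$ by dominated convergence.

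Apply this to $F_\ell(\rho)=\int w_0(z\cap[-\ell,\ell])\,d\mu_\rho$ and to $F_{\ell+1}-F_\ell$. By Lemma 2.1, $F-F_\ell$ has Lipschitz constant $O(\ell^2\omega^\ell)$. In particular $F$ is continuous.

Any three consecutive terms $\rho_-<\rho<\rho_+$ of a Farey sequence satisfy the hypothesis of Lemma 2.2, and $\rho_\pm-\rho=\pm1/(LL_\pm)$. The slope of the polygon interpolating $F$ on that sequence therefore drops by at least $L\epsilon_\rho$ at $\rho$. These polygons converge to $F$. Hence $F$ is concave, and
$$F'(\rho-)-F'(\rho+)\ge L\epsilon_\rho>0$$
at every rational $\rho\in(0,1)$. This proves (i). It also proves strict concavity, and therefore the continuity and monotonicity of $\varrho$.

If $\varrho(\tau)$ is irrational, then $\tau$ is a supergradient of $F$ inside one of the $O(\ell^2)$ intervals on which $F_\ell$ is affine. So $\tau$ is within $O(\ell^2\omega^\ell)$ of one of $O(\ell^2)$ slopes. Letting $\ell\to\infty$ proves (ii).

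For (iii), Lemma 2.1 gives $F'(0+)=\lim LF(1/L)=M(\{0\})=1/(1+\lambda_2)$. Next, $\Gamma=(K+\lambda_2\mathbf I)^{-1}$ is a convolution on $\mathbb Z$ with symbol $P/(1+\lambda_2P)$, where $P(\phi)=\nu+2\kappa(1-\cos\phi)$ ranges from $\nu$ to $1/\nu$. Its kernel is summable, its row sums are $\nu v_*$, and

$$\Gamma_{00}=\frac1{2\pi}\int_0^{2\pi}\frac{P}{1+\lambda_2P}\,d\phi=\frac{1-1/\Lambda}{\lambda_2}.$$

For the Sturmian pattern $\mathbb Z\setminus L\mathbb Z$ we have $w=\Gamma(\mathbf 1-\zeta\mathbf 1_{L\mathbb Z})$, and $w_0=0$ forces $\zeta=\nu v_*/\sum_{j\in L\mathbb Z}\Gamma_{0j}$. Summing over a period gives $L[F(1)-F(1-1/L)]=\zeta\nu v_*$. Hence $F'(1-)=(\nu v_*)^2/\Gamma_{00}$, which is the bound in (2.7). □

### 2.2. Optimality of the Sturmian patterns

We now show that no other arrangement does as well. A *chain* is a random increasing sequence of integers $(x_i)_{i\in\mathbb Z}$ whose gaps $d_i=x_{i+1}-x_i\ge1$ are stationary with finite mean. For the pattern $\{x_i\}$, write $W_i=w_{x_i}$ and $V_i=v(x_i)$. If $(U_i)$ is bounded and jointly stationary with the gaps, then

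$$EW_0\ge E\Big[2U_0-\lambda_2U_0^2-\sum_iU_0U_ir^{|x_i-x_0|}\Big], \tag{2.8}$$

with equality for $U=W$. Indeed, by stationarity and $V_i+\lambda_2W_i=1$, the difference of the two sides is

$$\lambda_2E(U_0-W_0)^2+\lim_{m\to\infty}\frac1mE\sum_{i,j=1}^m(U_i-W_i)(U_j-W_j)r^{|x_i-x_j|}\ge0.$$

A *partition* of a chain is a real sequence with $x_i<c_i<x_{i+1}$ such that $(d_i,c_i-x_i)$ is stationary. For $c<x<c'$, define

$$\psi(t)=\frac t{1+\lambda_2t},\qquad \Phi(c,x,c')=\psi\Big(\frac{\tanh\theta(x-c)+\tanh\theta(c'-x)}2\Big).$$

**Lemma 2.4** (i) *Every partition satisfies $E\Phi(c_{-1},x_0,c_0)\le EW_0$. Equality holds if $v'(c_i)=0$ for all $i$.*

(ii) *All three mixed second derivatives of $\Phi$ are positive. For triples $P,P'$ in its domain,*
$$\Phi(P\vee P')+\Phi(P\wedge P')\ge\Phi(P)+\Phi(P'),$$
*with equality only if $P\le P'$ or $P'\le P$ coordinatewise.*

**Proof** (i) Let $t_i$ be the argument of $\psi$ in $\Phi(c_{i-1},x_i,c_i)$. Put $U_i=\psi(t_i)$ and $f(x)=\sum_{i=1}^mU_ir^{|x-x_i|}$. We use the elementary inequality
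$$\int_0^\ell(f'^2+\theta^2f^2)\ge\theta\tanh(\theta\ell)f(0)^2,$$
whose extremal is $\cosh\theta(\ell-x)$. Applying it on $[c_{i-1},x_i]$ and $[x_i,c_i]$ gives

$$\sum_{i=1}^mU_if(x_i)=\frac1{2\theta}\int_{\mathbb R}(f'^2+\theta^2f^2)\ge\sum_{i=1}^mt_if(x_i)^2.$$

By the Cauchy–Schwarz inequality, the left side is at most $\sum_{i=1}^mU_i^2/t_i$. Take expectations, divide by $m$ and let $m\to\infty$. Then (2.8) yields
$$EW_0\ge E[2U_0-(\lambda_2+1/t_0)U_0^2]=E\psi(t_0).$$

If $v'(c_i)=0$ for all $i$, then $v$ is a multiple of $\cosh\theta(x-c_i)$ on $[x_i,x_{i+1}]$. By (2.3), $W_i=t_iV_i=t_i(1-\lambda_2W_i)$, so $W_i=\psi(t_i)$.

(ii) Put $T_1=\tanh\theta(x-c)$, $T_2=\tanh\theta(c'-x)$ and $S_j=\theta(1-T_j^2)/2$. With $t=(T_1+T_2)/2$ and $\eta=\lambda_2t/(1+\lambda_2t)\in(0,1)$, differentiation gives

$$\partial_c\partial_{c'}\Phi=-\psi''(t)S_1S_2>0,\qquad \partial_x\partial_{c'}\Phi=2\theta\psi'(t)S_2\,[\eta T_1+(1-\eta)T_2]>0.$$

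By reflection, $\partial_c\partial_x\Phi>0$. The four points $P\wedge P'$, $P$, $P'$, $P\vee P'$ span a parallelogram in the convex domain of $\Phi$. Its two sides are nonnegative vectors with disjoint supports. Integrating the mixed derivatives over it proves the last assertion. □

**Theorem 2.5** *If $\mu$ is a shift-invariant probability measure on $\Omega$ with $\mu(z_0=1)=\rho$, then $\int w_0\,d\mu\le F(\rho)$. Equality holds only for $\mu=\mu_\rho$.*

**Proof** The case $\rho=0$ is trivial. For $\rho>0$, compactness and Lemma 2.1 give a maximizer $\mu$ of $\int w_0\,d\mu$ at density $\rho$. We must show that every maximizer equals $\mu_\rho$.

By recurrence, $\mu$ is a mixture of the point mass $\mu_0$ at the empty pattern and an invariant measure $\mu'$ on patterns unbounded in both directions. Conditioning on $z_0=1$ gives the usual bijection between such measures $\mu'$ and the gap laws of chains. By Kac's formula [20], $\mu'(z_0=1)=1/Ed_0$ and $\int w_0\,d\mu'=EW_0/Ed_0$. The chain of $\mu'$ therefore maximizes $EW_0$ among all chains with the same mean gap.

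*Step 1. The function $v$ has a critical point inside every gap.* Let

$$A_i^-=\sum_{j<i}W_jr^{x_i-x_j},\qquad A_i^+=\sum_{j>i}W_jr^{x_j-x_i},$$

and let $\chi_i$ be the indicator of $\{d_{i-1}\ge2,\ A_i^-<rA_i^+\}$. Move each point with $\chi_i=1$ one unit to the left, independently with probability $\epsilon$. The result is a chain with the same mean gap. Apply (2.8) to it with the old weights $U_i=W_i$. By stationarity, its value exceeds the old value by at least

$$2\epsilon\,\frac{1-r}r\,E[\chi_0W_0(rA_0^+-A_0^-)]-O(\epsilon^2).$$

Optimality forces $\chi_0=0$ almost surely. Thus $d_{i-1}\ge2$ implies $A_i^-\ge rA_i^+$, and then by (2.5)

$$A_i^+-A_i^-\le\nu(A_i^++A_i^-)<\nu V_i\le W_i.$$

In this case $v'(x_i+)=\theta(A_i^+-A_i^--W_i)<0$. If instead $d_{i-1}=1$, then (2.3) and (2.5) give

$$v'(x_i+)-v'(x_{i-1}+)=\theta[\nu(V_{i-1}+V_i)-2W_i]\le0.$$

Almost surely, either every run of unit gaps is finite or all gaps equal one. In the first case, induction along each run gives $v'(x_i+)<0$ for all $i$. In the second, $v'(x_i+)=-\theta W_i<0$ by symmetry. The reflected chain is also optimal, so $v'(x_i-)>0$ for all $i$. Since $v$ is strictly convex on each gap, it has a unique critical point $c_i\in(x_i,x_{i+1})$. These points form a partition with equality in Lemma 2.4(i).

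*Step 2. The chain does not cross its translates.* Fix integers $l\ge1$ and $m$. Let $y=(x_i,c_i)_i$ and $\tilde y=(x_{i+l}-m,\,c_{i+l}-m)_i$. Then $y\vee\tilde y$ and $y\wedge\tilde y$ are chains with partitions. Their mean gap is $Ed_0$, because they differ from $y$ by stationary integrable sequences. Write $E\Phi(y)$ for $E\Phi(c_{-1},x_0,c_0)$. Lemma 2.4 and optimality give

$$2EW_0=E\Phi(y)+E\Phi(\tilde y)\le E\Phi(y\vee\tilde y)+E\Phi(y\wedge\tilde y)\le2EW_0.$$

Equality holds throughout. So almost surely the triples $(c_{i-1},x_i,c_i)$ and $(\tilde c_{i-1},\tilde x_i,\tilde c_i)$ are comparable for every $i$. Moreover, each of $y\vee\tilde y$ and $y\wedge\tilde y$ maximizes $E\Phi$ over the partitions of its own chain. Each therefore satisfies

$$D_i:=\partial_3\Phi(c_{i-1},x_i,c_i)+\partial_1\Phi(c_i,x_{i+1},c_{i+1})=0 \tag{2.9}$$

in its own coordinates. Otherwise, adding $\epsilon\,\mathrm{sgn}(D_i)\min\{1,c_i-x_i,x_{i+1}-c_i\}$ to every $c_i$ would increase $E\Phi$ to first order.

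For fixed $c_i$, the quantity $D_i$ is strictly increasing in its other four arguments. If $c_i=\tilde c_i$ for some $i$, then comparing (2.9) for $y\vee\tilde y$ and $y\wedge\tilde y$ shows that those four arguments also agree. By induction, $y=\tilde y$. If $c_i\ne\tilde c_i$ for every $i$, comparability of the triples shows that $c_i-\tilde c_i$ has constant sign, and that $y\le\tilde y$ or $\tilde y\le y$. In both cases, $x_{i+l}-x_i-m$ does not take both signs as $i$ varies.

*Step 3. Identification.* This step is the classical description of balanced sequences [21]. By Step 2, almost surely, for every $l$ the sequence $x_{i+l}-x_i$ takes one value or two consecutive values. By the ergodic theorem, each value that occurs has positive frequency, and the average is $l\bar d$, where $\bar d=\lim x_i/i$. Hence $|x_{i+l}-x_i-l\bar d|<1$, and all the numbers $x_i-i\bar d$ lie in one half-open interval of length one.

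Thus $j$ belongs to the pattern exactly when $j/\bar d$ lies, modulo one, in a fixed half-open arc of length $1/\bar d$. Such a pattern has the word frequencies of $\mu_{1/\bar d}$. Therefore $\mu$ is a mixture of measures $\mu_{\rho'}$ whose densities average to $\rho$. As a maximizer it satisfies $\int w_0\,d\mu\ge F(\rho)$, so strict concavity of $F$ forces $\mu=\mu_\rho$. □

The quantity $M(S)$ is also the Fisher information for the mean of a Gaussian AR(1) series observed at the times $S$ with measurement error variance $\lambda_2$. Theorem 2.5 thus gives the unique optimal stationary sampling schedule for that problem at every sampling rate.

### 2.3. Asymptotic properties of the NPR estimator

Write $q_{\lambda,\gamma}(t)=\int_0^t(\lambda-x/\gamma)_+\,dx$ for the MCP, $k=k_n$ for the number of true variables, and $\hat\Sigma=n^{-1}\mathbf X^T\mathbf X$. We use the following conditions.

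(A1) $k\to\infty$, $\beta_{0j}=b(j/k)$ for $j\le k$, and $\beta_{0j}=0$ for $j>k$, where $b$ is continuous and positive on $[0,1]$.

(A2) $\max_{|J|\le2k}\|(\hat\Sigma-\Sigma)_{JJ}\|_{\rm op}\to0$ and $\|n^{-1}\mathbf X^T\boldsymbol\varepsilon\|_\infty\to0$ in probability.

(A3) The penalty is fixed, nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $p_{\lambda_1}(0)=0$ and $p'_{\lambda_1}(0)=\lambda_1>0$. For some $\gamma\ge1$, $q_{\lambda_1,\gamma}\le p_{\lambda_1}\le\gamma\lambda_1^2/2$.

(A4) $\delta:=1/\gamma-\lambda_2>0$ and $\lambda_1<(1-\sqrt{1-\delta^2})\min_sh(s)$, where $h(s)=b(s)/\nu$.

Condition (A2) holds for independent $N(0,\Sigma)$ rows and i.i.d. errors of finite variance, independent of $\mathbf X$, whenever $k\log p_n=o(n)$. This follows from Gaussian covariance concentration and a union bound, so $p_n$ may grow exponentially in a power of $n$. Condition (A3) holds for the MCP with $\gamma=a$. It holds for the SCAD with $\gamma=a+1$, because $p'_{\lambda_1}-q'_{\lambda_1,a+1}$ is first nonnegative, then nonpositive, and has integral zero. Condition (A4) keeps the combined penalty nonconvex. Its bound on $\lambda_1$ holds for any fixed $\lambda_1$ once $r$ is close enough to one.

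The next lemma explains the bound in (A4).

**Lemma 2.6** *Let $\gamma\ge1$, $\delta=1/\gamma-\lambda_2>0$ and $0<\lambda<(1-\sqrt{1-\delta^2})h$. For every finite interval $B\subset\mathbb Z$,*

$$\min_{\beta\in\mathbb R^B}\Big\{\tfrac12\beta^T(\Sigma_{BB}+\lambda_2\mathbf I)\beta-h\mathbf 1^T\beta+\sum_jq_{\lambda,\gamma}(|\beta_j|)\Big\}=-\frac{h^2}2\max_{S\subset B}\Big\{M(S)-\frac{\gamma\lambda^2}{h^2}|S|\Big\}.$$

**Proof** By (2.2), it suffices to show that every nonzero coordinate of a minimizer $\beta$ is at least $\gamma\lambda$.

Let $f=K\beta$. Stationarity gives $f(j)<h$ if $\beta_j>0$ and $f(j)>h$ if $\beta_j<0$. If some coordinate were negative, the maximum of $f$ over $\mathbb Z$ would exceed $h$. At a maximizing site, (2.4) gives $\beta_j>0$, a contradiction. Hence $\beta\ge0$.

Suppose $0<\beta_i<\gamma\lambda$, and let $S$ be the rest of the support. Define $u$ by $u_i=1$, $u_S=-(\Sigma_{SS}+\lambda_2\mathbf I)^{-1}\Sigma_{Si}$, and zero elsewhere. Put $G=Ku$ and $G_0=G(i)\le1$. Then $G(j)=-\lambda_2u_j$ on $S$. At a negative minimum of $G$ over $\mathbb Z$, (2.4) would give $u_j<0$, hence $j\in S$ and $G(j)>0$. So $G\ge0$ on $\mathbb Z$ and $u_S\le0$. By (2.3), $G\ge0$ on $\mathbb R$.

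The quadratic part of the objective has second derivative $G_0+\lambda_2$ in the direction $u$. The penalty has second derivative $-1/\gamma$ at $\beta_i$ and is concave in the other positive coordinates. Minimality therefore gives $G_0\ge\delta$. The first-order condition in the same direction, together with $u_S\le0$ and $\beta_i<\lambda/\delta$, gives

$$h\sum_ju_j\le(G_0+\lambda_2)\beta_i+\lambda-\frac{\beta_i}\gamma=\lambda+(G_0-\delta)\beta_i\le\frac{\lambda G_0}\delta. \tag{2.10}$$

We next bound $\sum_ju_j=\frac\theta2\int_{\mathbb R}G$ from below. By (2.3), $G$ is convex on $[i,\infty)$. It tends to zero, so it is nonincreasing there. The quantity $G'^2-\theta^2G^2$ is constant between points of $S$, does not increase at them, and is eventually zero. With $\alpha_\pm=|G'(i\pm)|/\theta$, it follows that $\alpha_+\ge G_0$ and $|G'|\le\theta(G^2+\alpha_+^2-G_0^2)^{1/2}$ on $(i,\infty)$. Consequently

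$$\theta\int_i^\infty G\ge\int_0^{G_0}\frac{y\,dy}{(y^2+\alpha_+^2-G_0^2)^{1/2}}=\alpha_+-(\alpha_+^2-G_0^2)^{1/2}.$$

The same holds to the left of $i$ with $\alpha_-$, and $\alpha_++\alpha_-=2$ by (2.3). The bound is convex in $\alpha_\pm$, so

$$\sum_ju_j\ge1-\sqrt{1-G_0^2}\ge\frac{G_0}\delta\big(1-\sqrt{1-\delta^2}\big).$$

The last inequality uses $G_0\ge\delta$ and the convexity of $1-\sqrt{1-x^2}$. With (2.10), this contradicts the bound on $\lambda$. □

**Theorem 2.7** *Assume (A1)–(A4). Let $\hat\beta$ be any global minimizer of (2.1), let $\hat S$ be its support, and let $\hat z$ be the corresponding pattern. Put $\tau(s)=\gamma\lambda_1^2/h(s)^2$. For every interval $I\subset[0,1]$ and every continuous function $f$ on $\Omega$,*

$$\frac1k\sum_{j:\,j/k\in I}f(\sigma^j\hat z)\ \longrightarrow\ \int_I\int f\,d\mu_{\varrho(\tau(s))}\,ds\quad\text{in probability}. \tag{2.11}$$

*In particular, the proportion of true variables selected tends to $\int_0^1\varrho(\tau(s))\,ds$. Moreover,*

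$$|\hat S\cap(k,p_n]|+\sum_{j>k}\hat\beta_j^2+\sum_{j\le k}\big(\hat\beta_j-h(j/k)w_j(\hat z)\big)^2=o_P(k). \tag{2.12}$$

**Proof** By passing to almost surely convergent subsequences, we may treat the limits in (A2) as deterministic. Call a sequence of vectors *moderate* if $\|u\|_1+\|u\|^2=O(k)$.

*Step 1. Reduction to blocks.* Let $e=n^{-1}\mathbf X^T\boldsymbol\varepsilon$ and $g(t)=p_{\lambda_1}(|t|)+\lambda_2t^2/2$. Then

$$Q_n(\beta)=\frac{\|\boldsymbol\varepsilon\|^2}{2n}+\frac12(\beta-\beta_0)^T\hat\Sigma(\beta-\beta_0)-e^T(\beta-\beta_0)+\sum_jg(\beta_j).$$

The function $g(t)$ dominates a positive multiple of $|t|+t^2$, so $Q_n(\hat\beta)\le Q_n(\beta_0)$ shows that $\hat\beta$ is moderate. Sorting coordinates by size writes any $u$ as a sum of $k$-sparse vectors whose norms total at most $\|u\|+\|u\|_1/\sqrt k$. Hence (A2) gives

$$u^T(\hat\Sigma-\Sigma)u'=o(k),\qquad e^Tu=o(k)\qquad\text{for moderate }u,u'. \tag{2.13}$$

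Let $\ell=\lfloor\sqrt k\rfloor$. Since $\sum_j(K|\hat\beta|)(j)^2=O(k)$, the sum over some residue class modulo $\ell$ is $O(k/\ell)$. Call the members of that class in $[0,k]$ the cuts. Consecutive cuts $j<j'$ define a block $B=(j,j']$, for which we set $h_B=h(j'/k)$ and $\tau_B=\tau(j'/k)$. The remaining indices form a set $B_*$, which contains at most $2\ell$ true variables. Sums over $B$ exclude $B_*$.

Let $H_j=h_B$ on $B$ and $H_j=0$ on $B_*$. Uniform continuity of $b$ and $\sum_jr^{|j|}=1/\nu$ give $\|\Sigma\beta_0-H\|^2=o(k)$. Let $\Sigma^\circ$ be the block-diagonal part of $\Sigma$ for the blocks and $B_*$. If each of $u,u'$ either equals $\hat\beta$ or has uniformly bounded entries, then

$$|u^T(\Sigma-\Sigma^\circ)u'|\le2\sum_{j\text{ a cut}}(K|u|)(j)\,(K|u'|)(j)=O(k/\ell). \tag{2.14}$$

Define $R(\beta)=\frac12\beta^T\Sigma^\circ\beta-H^T\beta+\sum_jg(\beta_j)$. These estimates give $Q_n=C_n+R+o(k)$, with $C_n$ independent of $\beta$, both at $\hat\beta$ and at moderate vectors with bounded entries. Put

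$$R^*=-\frac12\sum_Bh_B^2\max_{S\subset B}\{M(S)-\tau_B|S|\}.$$

Consider the vector that equals $h_Bw(S)$ on each block, for a maximizing $S$, and vanishes on $B_*$. It is moderate, has bounded entries, and satisfies $R\le R^*$ by (2.2) and (A3). Therefore

$$R(\hat\beta)\le R^*+o(k). \tag{2.15}$$

*Step 2. Few nonzero coefficients are small.* Choose $\tilde\lambda<\lambda_1$ and $\tilde\gamma=\gamma\lambda_1^2/\tilde\lambda^2$ so close to $\lambda_1$ and $\gamma$ that (A4) still holds. Let $\tilde R$ be $R$ with $p_{\lambda_1}$ replaced by $\tilde q=q_{\tilde\lambda,\tilde\gamma}$. We have
$$q_{\lambda,\gamma}(t)=\tfrac12\gamma\lambda^2\big[1-(1-t/(\gamma\lambda))_+^2\big]\qquad\text{and}\qquad\tilde\gamma\tilde\lambda>\gamma\lambda_1.$$
So $p_{\lambda_1}-\tilde q$ is nonnegative, and on $[0,\gamma\lambda_1]$ it dominates a positive multiple of $t$. Lemma 2.6 gives $\min\tilde R=R^*$. By (2.15),

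$$\tilde R(\hat\beta)\le\min\tilde R+o(k),\qquad\sum_{j:\,|\hat\beta_j|\le\gamma\lambda_1}|\hat\beta_j|=o(k). \tag{2.16}$$

Fix $\epsilon>0$ with $p'_{\lambda_1}(\epsilon)>\tilde\lambda$. Let $J$ be any set of at most $k$ indices with $0<|\hat\beta_j|\le\epsilon$, and let $u=\mathrm{sgn}(\hat\beta)\mathbf 1_J$. Stationarity of $Q_n$, together with (2.13), (2.14) and the estimate for $\Sigma\beta_0-H$, gives

$$u^T[(\Sigma^\circ+\lambda_2\mathbf I)\hat\beta-H]=-\sum_{j\in J}p'_{\lambda_1}(|\hat\beta_j|)+o(k).$$

Since $\|\Sigma^\circ\|_{\rm op}\le1/\nu$ and $\tilde q$ is $\tilde\lambda$-Lipschitz, for fixed $t>0$ we obtain

$$\tilde R(\hat\beta+tu)-\tilde R(\hat\beta)\le-t\Big[p'_{\lambda_1}(\epsilon)-\tilde\lambda-\frac t2\Big(\frac1\nu+\lambda_2\Big)\Big]|J|+o(k).$$

For small $t$, the first part of (2.16) forces $|J|=o(k)$. By the second part, only $o(k)$ indices have $\epsilon<|\hat\beta_j|\le\gamma\lambda_1$. Hence

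$$\sum_jp_{\lambda_1}(|\hat\beta_j|)=\tfrac12\gamma\lambda_1^2|\hat S|+o(k). \tag{2.17}$$

*Step 3. Passage to the limit.* Write $\hat S_B=\hat S\cap B$. Completing the square in each block and using (2.17), we find

$$\begin{aligned}R(\hat\beta)+o(k)\ge{}&-\frac12\sum_Bh_B^2\{M(\hat S_B)-\tau_B|\hat S_B|\}\\&+\frac{\lambda_2}2\sum_B\|\hat\beta_B-h_Bw(\hat S_B)\|^2+\frac{\lambda_2}2\|\hat\beta_{B_*}\|^2+\frac{\gamma\lambda_1^2}2|\hat S\cap B_*|.\end{aligned}$$

The first term on the right is at least $R^*$. By (2.15), it equals $R^*+o(k)$ and the other three terms are $o(k)$. Lemma 2.1 gives $\sum_{j\in B}|w_j(z\cap B)-w_j(z)|=O(1)$, uniformly in $z$ and $B$. This proves (2.12). Drawing $z$ from $\mu_\rho$ and taking $S=z\cap B$, it also shows that

$$\max_{S\subset B}\{M(S)-\tau_B|S|\}\ge\ell\max_\rho\{F(\rho)-\tau_B\rho\}-O(1).$$

Any weak limit point of the measures $k^{-1}\sum_{j=1}^k\delta_{(j/k,\,\sigma^j\hat z)}$ on $[0,1]\times\Omega$ has uniform first marginal and is invariant under the shift of the second coordinate. It therefore has the form $ds\,\mu^s(dz)$, with $\mu^s$ shift-invariant for almost every $s$. The preceding estimates give

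$$\int_0^1h(s)^2\int(w_0-\tau(s)z_0)\,d\mu^s\,ds\ge\int_0^1h(s)^2\max_\rho\{F(\rho)-\tau(s)\rho\}\,ds.$$

By Theorems 2.3 and 2.5, the reverse inequality holds between the integrands, with equality only when $\mu^s=\mu_{\varrho(\tau(s))}$. This identifies the limit point uniquely and proves (2.11). □

For constant $b$, Theorem 2.7 and (2.7) show that the limiting selected proportion is one if and only if

$$\gamma\lambda_1^2\le\frac{b^2}{(1+\lambda_2\nu)^2}\cdot\frac{\lambda_2\Lambda}{\Lambda-1}. \tag{2.18}$$

Beyond this point the proportion changes continuously, but the selected set does not.

**Corollary 2.8** *Let $b$ be constant. Suppose that two penalty levels $\lambda_1,\lambda_1'$ satisfy the conditions of Theorem 2.7 and give proportions $\rho=N/L$ and $\rho'=N'/L'$ in lowest terms, with $L$ and $L'$ coprime. Then the two sets selected from the same data satisfy $|\hat S\cap\hat S'|/k\to\rho\rho'$ in probability. For the MCP and the SCAD, every rational $\rho\in(0,1)$ reached under (A4) belongs to such pairs with $|\lambda_1-\lambda_1'|$ and $|\rho-\rho'|$ arbitrarily small.*

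**Proof** Any limit point of the joint empirical law of $(\sigma^j\hat z,\sigma^j\hat z')$, $1\le j\le k$, is invariant under the joint shift and has marginals $\mu_\rho$ and $\mu_{\rho'}$. It is carried by the product of two cycles of coprime lengths, which is a single cycle. Hence it is the product measure, and (2.12) completes the proof of the first claim.

For the second, take $\lambda_1$ at the left endpoint of the step of height $\rho$. Take $\rho'=\rho_+$ as in Lemma 2.2, with $L_+\to\infty$. Then $L$ and $L_+$ are coprime, and the steps of height $\rho_+$ converge to that endpoint from the left. □

**Remark 2.9** For best subset selection with a ridge term, $p_{\lambda_1}(t)=\frac12\gamma\lambda_1^2\mathbf 1\{t\ne0\}$, Theorem 2.7 holds under (A1) and (A2) alone, for all $\lambda_1,\lambda_2>0$. Steps 1 and 3 are unchanged, and (2.17) is an identity.

**Remark 2.10** The ridge term is what creates the staircase. For $\lambda_2=0$, a nonempty set with gaps $d_i$ has $M(S)=1+\sum_i\tanh(\theta d_i/2)$. The order of the gaps is then immaterial, $F$ is piecewise linear, and the maximizing density jumps through $1,\frac12,\frac13,\dots$. Any positive $\lambda_2$ replaces each jump by infinitely many steps and singles out the Sturmian order.

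## 3. Numerical examples

We take $r=0.9$ and $b=3$ as in [4], so that $h=57$. The Mnet uses the MCP with $a=3$, and the Snet uses the SCAD with $a=3.7$. All figures below are evaluations of formulas, not simulations.

To locate the step of height $1/2$, put $\nu_d=\tanh(\theta d/2)$. By (2.6), for a periodic pattern $v$ minimizes $\mathcal E_I$ among periodic functions. Compare it with functions that take one common value at all selected sites and solve $f''=\theta^2f$ between them. Optimizing the common value gives $F(\rho)\le\rho\,\psi(\bar\nu(1/\rho))$, where $\bar\nu$ interpolates $d\mapsto\nu_d$ linearly. Equality holds at $\rho=1/d$. Taking one-sided derivatives at $\rho=1/2$ shows that $\varrho(\tau)=1/2$ whenever

$$\psi(\nu_2)-2\psi'(\nu_2)(\nu_2-\nu_1)\le\tau\le\psi(\nu_2)-2\psi'(\nu_2)(\nu_3-\nu_2).$$

| Method | $\lambda_2$ | Bound on $\lambda_1$ in (A4) | Threshold (2.18) for $\lambda_1$ | Proportion is $1/2$ at least for $\lambda_1$ in |
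|---|---|---|---|---|
| Mnet | 0.01 | 3.06 | 0.599 | [0.66, 1.29] |
| Mnet | 0.1 | 1.57 | 0.846 | [1.22, 1.57] |
| Snet | 0.01 | 1.18 | 0.479 | [0.53, 1.03] |

Table 1 Limiting selection behavior for $r=0.9$ and $b=3$

In each row, Theorem 2.7 covers the whole staircase between the proportions $1$ and $1/2$. On the step $1/2$ in the second row, the estimator keeps every second variable and assigns it the coefficient $h\psi(\nu_2)\approx5.92$, although every true coefficient is $3$.

The thresholds for the Mnet lie below $b/a=1$. Variables are thus lost while the true coefficients are still in the flat part of the penalty. Our regime of fixed $\lambda_2$ and growing $k$ is outside the assumptions of [4], but the same effect occurs within them. Take the MCP with $k=15$, $p_n=40$, $\hat\Sigma=\Sigma$, Gaussian errors, $\lambda_1=0.8$ and $\lambda_2\downarrow0$. Conditions (A1)–(A5) of [4] hold for large $n$, and the oracle ridge estimator converges to $\beta_0$. Set the eighth coefficient to zero and add $br/(1+r^2)$ to each of its neighbors. In the limit, the loss increases by $b^2(1-r^2)/(2+2r^2)<0.48$, while the penalty decreases by $a\lambda_1^2/2=0.96$. The global optimality assertion in Theorem 2.3 of [4] therefore needs an additional condition.

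## 4. Discussion

In the nonconvex range (A4), a ridge term keeps asymptotically all of a block of equal coefficients only up to the threshold (2.18). After that, the estimator thins the block evenly along a devil's staircase, and a small change of $\lambda_1$ can replace a fixed fraction of the selected variables.

Our results concern global minimizers at fixed tuning parameters. They do not describe local solutions found by coordinate descent or tuning by cross validation, so the simulations of [4] motivate the question without being explained by the theorem. For constant $b$, the bound in (A4) reads $\tau<\gamma(1-\sqrt{1-\delta^2})^2$, which does not involve $r$. Since $\tau\varrho(\tau)\le F(1)\le\nu$, the range of proportions that it leaves uncovered shrinks to zero as $r\to1$. For larger $\lambda_1$, coefficients may enter the curved part of the SCAD or the MCP, and we have not determined the minimizer. The cutting argument also uses the Markov structure of the correlation $r^{|i-j|}$, and we leave open which other correlation functions have Sturmian optima.

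## References

[1] Hui ZOU, T. HASTIE. *Regularization and variable selection via the elastic net.* J. Roy. Statist. Soc. Ser. B, 2005, **67**: 301–320.

[2] Jianqing FAN, Runze LI. *Variable selection via nonconcave penalized likelihood and its oracle properties.* J. Amer. Statist. Assoc., 2001, **96**: 1348–1360.

[3] Cunhui ZHANG. *Nearly unbiased variable selection under minimax concave penalty.* Ann. Statist., 2010, **38**: 894–942.

[4] Xiuli WANG, Mingqiu WANG. *Combination of nonconvex penalties and ridge regression for high-dimensional linear models.* J. Math. Res. Appl., 2014, **34**: 743–753.

[5] Jian HUANG, P. BREHENY, S. LEE, et al. *The Mnet method for variable selection.* Statist. Sinica, 2016, **26**: 903–923.

[6] Y. KIM, S. KWON. *Global optimality of nonconvex penalized estimators.* Biometrika, 2012, **99**: 315–325.

[7] Cunhui ZHANG, Tong ZHANG. *A general theory of concave regularization for high-dimensional sparse estimation problems.* Statist. Sci., 2012, **27**: 576–593.

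[8] P.-L. LOH, M. J. WAINWRIGHT. *Support recovery without incoherence: A case for nonconvex regularization.* Ann. Statist., 2017, **45**: 2455–2482.

[9] G. KAPETANIOS, V. SARAFIDIS, A. VENTOURI. *Model selection in high-dimensional linear regression using boosting with multiple testing.* arXiv:2602.19705, 2026.

[10] J. HUBBARD. *Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts.* Phys. Rev. B, 1978, **17**: 494–505.

[11] V. L. POKROVSKY, G. V. UIMIN. *On the properties of monolayers of adsorbed atoms.* J. Phys. C, 1978, **11**: 3535–3549.

[12] P. BAK, R. BRUINSMA. *One-dimensional Ising model and the complete devil's staircase.* Phys. Rev. Lett., 1982, **49**: 249–251.

[13] S. AUBRY. *Exact models with a complete devil's staircase.* J. Phys. C, 1983, **16**: 2497–2508.

[14] J. JĘDRZEJEWSKI, J. MIĘKISZ. *Ground states of lattice gases with "almost" convex repulsive interactions.* J. Statist. Phys., 2000, **98**: 589–620.

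[15] P. LEMBERGER. *Segregation in the Falicov–Kimball model.* J. Phys. A, 1992, **25**: 715–733.

[16] B. HAJEK. *Extremal splittings of point processes.* Math. Oper. Res., 1985, **10**: 543–556.

[17] C. R. DANCE, T. SILANDER. *Optimal policies for observing time series and related restless bandit problems.* J. Mach. Learn. Res., 2019, **20**(35): 1–93.

[18] J. KISEĽÁK, M. STEHLÍK. *Equidistant and D-optimal designs for parameters of Ornstein–Uhlenbeck process.* Statist. Probab. Lett., 2008, **78**: 1388–1396.

[19] S. AUBRY, P. Y. LE DAERON. *The discrete Frenkel–Kontorova model and its extensions. I. Exact results for the ground-states.* Phys. D, 1983, **8**: 381–422.

[20] M. KAC. *On the notion of recurrence in discrete stochastic processes.* Bull. Amer. Math. Soc., 1947, **53**: 1002–1010.

[21] M. MORSE, G. A. HEDLUND. *Symbolic dynamics II. Sturmian trajectories.* Amer. J. Math., 1940, **62**: 1–42.
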